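# Second-Order Likelihood Bounds for Probabilistic Circuits via Pruning and Rerouting

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic circuits (PCs) support exact inference at a cost proportional to their number of edges. Dang, Liu and Van den Broeck bounded the log-likelihood lost in pruning by the circuit flow through the pruned edges. Their bound is of first order, and it requires this flow to be below one on every sample. We prove a second-order bound that needs no such condition and contains theirs as a special case. For any PC and any $N$ samples, each sum unit can be cut to $K+O(k+s\log(2N/s))$ reweighted edges, where $s$ is its sensitivity. The unit is charged its average flow times $O(\tau(k)/K)$, where $\tau(k)$ is an eigenvalue tail of its edge flows. These charges add up over the circuit, with no factor depending on depth. The rate, the leading constant $1/2$, the weighting by flows and the logarithmic overhead are optimal in the worst case. We also prove a second-order bound for pruning without reweighting.

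## 1 Introduction

Probabilistic circuits (PCs) [5] describe distributions by graphs of sums and products. Likelihoods and marginals take one pass over the graph, so removing edges directly lowers the cost of inference. Dang, Liu and Van den Broeck [6] found that most edges of a trained PC can be removed with little harm. Their main theorem [6, Theorem 2] bounds the harm using circuit flows $F_{n,c}(x)$. If a set of edges $\mathcal E$ satisfies $\sum_{(n,c)\in\mathcal E}F_{n,c}(x)<1$ for each of the $N$ samples in a dataset $\mathcal D$, then pruning $\mathcal E$ lowers the mean log-likelihood by

$$\Delta\mathcal{LL}\le-\frac1N\sum_{x\in\mathcal D}\log\Big(1-\sum_{(n,c)\in\mathcal E}F_{n,c}(x)\Big).\tag{1}$$

To our knowledge, this is still the best general flow-based guarantee for pruning PCs.

Bound (1) treats all flow through a pruned edge as lost. In a circuit with $d$ layers, each carrying one unit of flow, it says nothing once a $1/d$ fraction of every layer's flow is removed. But this flow can often be *rerouted* through the surviving edges. The difficulty is that rerouting changes how often lower units are visited, and these changes can compound exponentially with depth.

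In this work, we show how to prevent the compounding. Each sum unit averages two or more independent, unbiased, sparse versions of its parameters. The flow can then be rerouted so that every unit keeps *exactly* its original flow in expectation. The loss is bounded by a sum of local variances, weighted by the flows of the unpruned circuit (Theorem 1).

This gives two improvements of (1). For the pruning operation of [6], we obtain a bound that is quadratic in the edge flows and replaces the global hypothesis by a local one (Theorem 2). If the surviving edges may be reweighted, we obtain our main result, which applies to every PC and every dataset (Theorem 3). It has matching lower bounds (Theorem 4).

As an example, take a hidden Markov model with $h$ states, length $d$ and bounded probability ratios. Bound (1) covers the removal of only an $O(1/d)$ fraction of its roughly $dh^2$ edges. Our bound covers the removal of all but $O(dh(1/\varepsilon+\log 2N))$ edges, with loss $\varepsilon$ per variable.

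## 2 Probabilistic Circuits

**Definition 1 (Probabilistic Circuit).** A PC is a rooted directed acyclic graph in which each unit $n$ computes a distribution $p_n$. An input unit computes a univariate distribution. A product unit computes $\prod_{c\in\mathrm{ch}(n)}p_c$. A sum unit computes $\sum_{c\in\mathrm{ch}(n)}\theta_{c|n}p_c$, where $\theta_{\cdot|n}$ is a probability vector. The PC represents $p=p_{\rm root}$.

Our PCs are smooth and decomposable: the children of a sum unit depend on the same variables, and those of a product unit on disjoint sets of variables. An *edge* always means an edge $(n,c)$ from a sum unit $n$ to one of its children.

A dataset $\mathcal D$ is a multiset of $N$ samples with $p(x)>0$. If pruning produces a PC with distribution $p'$, the log-likelihood drop is
$$\Delta\mathcal{LL}=\frac1N\sum_{x\in\mathcal D}\log\frac{p(x)}{p'(x)}.$$
*Plain pruning*, the operation of [6], deletes edges and renormalizes each sum unit. *Reweighted pruning* may give the surviving edges any normalized parameters. Neither operation adds edges or changes the input units. Logarithms are natural unless a base is shown.

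**Definition 2 (Routing and Flow).** A routing $\rho$ gives each sum unit $n$ a probability vector $\rho_{\cdot|n}$ over its children. Its flow $H$ is defined by $H_{\rm root}=1$ and
$$H_c=\sum_{\text{product parents }n\text{ of }c}H_n+\sum_{\text{sum parents }n\text{ of }c}H_n\,\rho_{c|n}.$$
A routing need only be specified at units of positive flow.

The *circuit flow* $F_n(x)$ is the flow of the routing $\theta_{c|n}p_c(x)/p_n(x)$. The edge flow is $F_{n,c}(x)=F_n(x)\theta_{c|n}p_c(x)/p_n(x)$, taken to be zero if $F_n(x)=0$. The argument $\mathcal D$ denotes a sum over samples, as in $F_n(\mathcal D)=\sum_xF_n(x)$.

## 3 Compression via Pruning and Rerouting

**Giving up flow.** It can be worthwhile to abandon some flow, as (1) does. We allow a different choice for each sample.

**Definition 3 (Mask).** A mask assigns an edge set $\mathcal E_x$ to each sample $x$. Let $a_n(x)$ be the value of unit $n$ when the parameters of $\mathcal E_x$ are set to zero, without renormalizing. We require $a_{\rm root}(x)>0$. The *responsibilities* and the *cost* of the mask are
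$$r_{c|n}(x)=\mathbf 1[(n,c)\notin\mathcal E_x]\,\frac{\theta_{c|n}a_c(x)}{a_n(x)},\qquad \Lambda=\frac1N\sum_x\log\frac{p(x)}{a_{\rm root}(x)}.$$
We write $G_n(x)$ for the flow of the routing $r(x)$, and $G_{n,c}(x)=G_n(x)r_{c|n}(x)$.

The empty mask is always allowed and has $\Lambda=0$ and $G=F$. The reader may assume it on a first reading. If $\mathcal E$ satisfies the hypothesis of (1), the mask $\mathcal E_x=\mathcal E$ costs at most the right side of (1); see Appendix B.1.

A sum unit is *active* if $G_n(\mathcal D)>0$. Sums over $n$ range over active sum units. For such a unit, let
$$\mathcal D_n=\{x\in\mathcal D:G_n(x)>0\},\qquad A_n=\{c:G_{n,c}(\mathcal D)>0\}.$$

**Measuring redundancy.** Flow can be rerouted when some children of a unit can stand in for others. Two quantities measure this.

**Definition 4 (Sensitivity and Flow Spectrum).** The sensitivity of an active sum unit is
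$$s_n=\sum_{c\in A_n}\max_{x\in\mathcal D_n}r_{c|n}(x)\in[1,N].$$
Its flow spectrum $\lambda_{n,1}\ge\lambda_{n,2}\ge\dots\ge0$ consists of the eigenvalues of
$$B_n(c,c')=\frac{1}{\sqrt{G_{n,c}(\mathcal D)\,G_{n,c'}(\mathcal D)}}\sum_{x\in\mathcal D_n}\frac{G_{n,c}(x)\,G_{n,c'}(x)}{G_n(x)},\qquad c,c'\in A_n.$$
The spectral tail is $\tau_n(k)=\sum_{j>k}\lambda_{n,j}$.

The sensitivity is the one used by Baykal et al. [3] for neurons. Since $B_n(c,c)\le\max_xr_{c|n}(x)$, we have $\tau_n(k)\le s_n$ for all $k\ge0$.

**Pruning by averaged proposals.** We choose the surviving edges at random.

**Definition 5 (Proposal).** An $\eta$-proposal at an active sum unit $n$ is a random vector $w\ge0$, indexed by $\mathrm{ch}(n)$, such that:

1. $\mathbb Ew_c\le1$ for all $c$, with equality for $c\in A_n$;
2. almost surely, $\big|\sum_cr_{c|n}(x)w_c-1\big|\le\eta$ for all $x\in\mathcal D_n$.

Its variance on $x$ is $v_n(x)=\mathrm{Var}\big(\sum_cr_{c|n}(x)w_c\big)$.

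To *prune with $m$ draws*, each active sum unit averages $m$ independent draws of its proposal, independently of the other units. Calling the average $\bar w$, it sets $\theta'_{c|n}\propto\theta_{c|n}\bar w_c$. Edges with $\bar w_c=0$ are deleted, as are units that become unreachable.

## 4 Second-Order Bounds on the Likelihood Loss

We first show that the local variances add up, and then apply this to two kinds of proposal.

**Theorem 1 (Log-likelihood drop of averaged proposals).** *Fix a PC, a dataset, a mask, and an $\eta$-proposal at each active sum unit, where $\eta\le1/2$. Pruning with $m\ge2$ draws gives*
$$\mathbb E\,\Delta\mathcal{LL}\le\Lambda+\frac{1}{2(m-1)(1-\eta)^2}\cdot\frac1N\sum_n\sum_{x\in\mathcal D_n}G_n(x)\,v_n(x).$$

The proof is in Appendix B.2. The right side may be arbitrarily large, and no Taylor remainder has been dropped. The second draw is essential: with one draw, the expected drop can be arbitrarily large while the weighted sum of variances stays below one. Appendix B.2 gives an example.

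Our first application concerns plain pruning, so it bounds the same quantity as (1).

**Theorem 2 (Log-likelihood drop of plain pruning).** *Use the empty mask. For each active sum unit, let $g_n\ge1$ be an integer such that either $g_n=1$ or*
$$r_{c|n}(x)\le\frac{1}{12g_n\log(8Ng_n)}\qquad\text{for all }c\text{ and all }x\in\mathcal D_n.$$
*Then some plain pruning leaves at most $2\lceil|\mathrm{ch}(n)|/g_n\rceil$ edges at each active sum unit and has*
$$\Delta\mathcal{LL}\le\frac4N\sum_{n:\,g_n>1}g_n\sum_{x\in\mathcal D_n}\sum_c\frac{F_{n,c}(x)^2}{F_n(x)}.$$

The proof is in Appendix B.3. There is no restriction on the total pruned flow, and for large $g_n$ almost all of the flow is on pruned edges.

Reweighting removes the remaining hypothesis and gives our main result.

**Theorem 3 (Log-likelihood drop of reweighted pruning).** *Fix any PC, dataset and mask, and an integer $m\ge2$. For each active sum unit, choose a real $K_n>0$ and an integer $k_n\ge0$. Then some reweighted pruning retains only active sum units, leaves at most*
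$$K_n+m^2k_n+35\,m^3s_n\log(2N/s_n)\tag{2}$$
*edges at each of them, and has*
$$\Delta\mathcal{LL}\le\Lambda+\frac12\Big(\frac m{m-1}\Big)^4\sum_n\frac{G_n(\mathcal D)}N\cdot\frac{\tau_n(k_n)}{K_n}.\tag{3}$$

The proof, in Appendices B.4 and B.5, is constructive. Algorithm 1 satisfies (2) almost surely and (3) in expectation. In exact arithmetic it takes an expected polynomial number of steps, each consisting of linear algebra and one semidefinite feasibility problem.

To recover (1), take $\mathcal E_x=\mathcal E$ and $k_n=|A_n|$. The algorithm then performs plain pruning of $\mathcal E$, together with any edges left without flow, and (3) reduces to $\Delta\mathcal{LL}\le\Lambda$. Smaller values of $k_n$ continue the pruning at a second-order price. With the empty mask, the first-order term disappears altogether.

**Corollary 1 (Pruning to the effective dimension).** *Use the empty mask, let $\varepsilon>0$, and put $\dim_n(\varepsilon)=\sum_j\min\{1,\lambda_{n,j}/\varepsilon\}\le s_n/\varepsilon$. Some reweighted pruning leaves $O(\dim_n(\varepsilon)+s_n\log(2N/s_n))$ edges at each remaining sum unit and has $\Delta\mathcal{LL}\le\varepsilon\sum_nF_n(\mathcal D)/N$.*

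*Proof.* In Theorem 3, take $m=2$, $k_n=\#\{j:\lambda_{n,j}\ge\varepsilon\}$ and $K_n=1+8\tau_n(k_n)/\varepsilon$. ∎

Suppose the PC has $d$ variables, its sum and product layers alternate, and every product has at least two children. By induction on the number of variables, a top-down sampling pass visits at most $2d-1$ sum units. Hence $\sum_nF_n(x)<2d$, and the drop in Corollary 1 is below $2\varepsilon$ per variable at any depth.

## 5 Evaluating the Bounds

**How Far Can a Dense PC Be Pruned?** Consider a hidden Markov model with $h$ states and length $d$. Suppose its initial and transition probabilities lie in $[1/(Rh),R/h]$. Suppose also that the emission probabilities of each symbol are positive and vary by a factor of at most $R$ across states. The standard PC for this model has $h+(d-1)h^2$ edges.

Within a layer, the values of two sum units differ by a factor of at most $R^2$, and those of two product units by at most $R^3$. All responsibilities therefore lie in $[R^{-4}/h,R^4/h]$. It follows that $s_n\le R^4$ and that every edge flow is at least $R^{-8}/h^2$. Also, $\sum_nF_n(x)=d$.

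For fixed $R$, the guarantees compare as follows.

| Result | Operation | Edges remaining | Drop |
|---|---|---|---|
| Bound (1) | plain | more than $(d-1-R^8)h^2$ | any finite bound |
| Theorem 2 | plain | $O(dh(1/\varepsilon+\log 2Nh))$ | $\varepsilon d$ |
| Theorem 3 | reweighted | $O(dh(1/\varepsilon+\log 2N))$ | $\varepsilon d$ |

The first row holds because the hypothesis of (1) forces $|\mathcal E|<R^8h^2$. The second uses $g_n=\max\{1,\lfloor hR^{-4}/(4/\varepsilon+12\log 8Nh)\rfloor\}$. The third follows from Corollary 1.

**Can Any Pruning Do Better?** Call a reweighted pruning a *$K$-pruning* if it leaves at most $K$ edges at every sum unit. The following lower bounds allow arbitrary retraining of the surviving sum parameters. All masks are empty.

**Theorem 4 (Tightness).**

**(a) Rate.** *Let $I\ge1$ and $0<\mu_1,\dots,\mu_I\le2^{-2I-1}$. There are a PC with one sum unit and a dataset with $N<2^{I+1}$ and $s\le2$, whose nonzero flow eigenvalues are $1$ and each $\mu_i$ with multiplicity $2^i-1$, such that for every $K$, every $K$-pruning has*
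$$\Delta\mathcal{LL}\ge\frac{\tau(4K)}{8K}.$$

**(b) Constant and flow weights.** *Fix $0<\delta<1/2$ and an integer $h\ge1$. There is a sequence of PCs, datasets and integers $K\to\infty$ with $\log N=o(K)$ and all $s_n\le2$, in which every non-root sum unit has flow $1/h$ on every sample, such that every $K$-pruning has*
$$\Delta\mathcal{LL}\ge\Big(\frac12-\delta\Big)\sum_n\frac{F_n(\mathcal D)}N\cdot\frac{\tau_n(1)}K>0.$$

**(c) Overhead.** *For all integers $b,t\ge1$, there are a PC with one sum unit and a dataset with $b\le s<2b$ and $2N/s=2^t$, such that every $K$-pruning with $K<\frac s2\log_2(2N/s)$ has infinite drop.*

**(d) Reweighting.** *For all integers $d,M\ge1$, there are a PC with $d(M+1)$ edges and a dataset on which every plain pruning of at least half the edges has drop at least $d/32$, while Theorem 3 leaves $O(d)$ edges with $\Delta\mathcal{LL}\le0$.*

The proof is in Appendix B.6. Part (a) covers any decay profile of the spectrum, up to scale and dyadic rounding. For $K\ge\log N$, it matches Theorem 3 up to constant factors in the size and the drop.

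On the instances in (b), Theorem 3 with a large fixed $m$, $k_n=1$ and $K_n=(1-o(1))K$ gives the same expression with $1/2+\delta$ in place of $1/2-\delta$. The constant $1/2$ is therefore sharp. Since $h$ is arbitrary, the unit flows in (3) cannot be replaced by any higher power of themselves.

## 6 Related Work

The closest work is that of Dang, Liu and Van den Broeck [6]; earlier pruning of PCs was guided by parameter magnitudes [17]. Bound (1) applies to a given edge set, whereas our theorems choose the set. For arbitrary sets, (1) cannot be improved as a function of the pruned flow: removing a root edge with parameter $\theta$ and flow $F$ costs $\log\frac{1-\theta}{1-F}$, which approaches (1) as $\theta\to0$. Suresh et al. [15] show that a sum unit contributes to the Hessian trace in proportion to $F_n^2$. Theorem 4(b) shows that this weighting does not extend to pruning many units at once.

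For neural networks, Baykal et al. [3] sample edges by sensitivity and control each neuron's relative error. Applied to a PC, this approach uses order $s_n/\varepsilon^2$ edges per unit, times a logarithm, for a drop of $\varepsilon$ per variable. Corollary 1 improves $s_n/\varepsilon^2$ to $\dim_n(\varepsilon)\le s_n/\varepsilon$ and makes the logarithmic term additive. Chee et al. [4] combine discrepancy walks with spectral decay to control the first-order error of quantization.

For a single mixture, the $1/K$ rate goes back to Li and Barron [10], and eigenvalue tails are familiar from positively weighted quadrature [8, 13]. Our contribution is that such rates hold for the log-likelihood of an entire circuit, additively in its original flows.

Several tools are borrowed. The rerouting formula is the unbiased ratio estimator of Hartley and Ross [7], which we insert into the variational bound underlying EM [12]. Our rounding lemma adapts Bansal's sub-isotropic rounding and its potential function [1], which build on [2]. It freezes tight constraints as in [11] and keeps an exponential potential from increasing as in [9], using a rank-one decomposition from [14]. Theorem 4(c) uses the standard integrality-gap instance for set cover [16].

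## 7 Conclusions

We extended the flow bound for pruning PCs to a second-order bound that holds for every circuit and is tight in the worst case. Like (1), it concerns the given dataset. It is useful when sum units have small sensitivity relative to their number of children; for deterministic units it adds nothing to the mask. We have not optimized the constants in (2) or evaluated the method experimentally.

## A Pseudocode

Products, quotients and square roots of vectors are taken coordinatewise. A dot denotes the inner product.

**Algorithm 1 (Reweighted pruning).** The input is a PC, a dataset, a mask, and the parameters $m,K_n,k_n$. We may assume $k_n\le|A_n|$.

1. Compute $r(x)$ and $G(x)$ for each sample, by one forward and one backward pass.
2. Independently at each active sum unit $n$:
   - Set $q_c=G_{n,c}(\mathcal D)/G_n(\mathcal D)$ for $c\in A_n$, and $L=32m^2\log(2N/s_n)$.
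   - Set $\pi_c=\min\{1,\;K_nq_c/m+L\max_{x\in\mathcal D_n}r_{c|n}(x)\}$.
   - Let $\varphi_1,\dots,\varphi_{k_n}$ be orthonormal leading eigenvectors of $B_n$, and set $V=\mathrm{span}\{\sqrt q\,\varphi_j\}$.
   - Run the walk of Lemma 3 independently $m$ times, with inputs $\pi,V,L,m$ and $\{r_{\cdot|n}(x)\}_{x\in\mathcal D_n}$.
   - Let $\bar w$ be the average output, extended by zero outside $A_n$. Set $\theta'_{c|n}\propto\theta_{c|n}\bar w_c$.
3. Delete edges with parameter zero and unreachable units.

## B Proofs

### B.1 Summing Local Inequalities

**Lemma 1 (Unrolling).** *Let $\rho$ be a routing with flow $H$. Suppose that real numbers $\ell_n$, defined at the units with $H_n>0$, satisfy*

- *$\ell_n\le0$ at input units,*
- *$\ell_n\le\sum_c\ell_c$ at product units,*
- *$\ell_n\le\kappa_n+\sum_c\rho_{c|n}\ell_c$ at sum units.*

*Then $\ell_{\rm root}\le\sum_{n\text{ sum}}H_n\kappa_n$.*

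*Proof.* Multiply the inequality at $n$ by $H_n$ and add over all units of positive flow. By Definition 2, each non-root $\ell_c$ has coefficient $H_c$ on both sides and cancels. ∎

This gives the cost of a mask. Use the circuit flow of $x$ and put $\ell_n=1-a_n(x)/p_n(x)\in[0,1]$. The product inequality is $1-\prod_c(1-\ell_c)\le\sum_c\ell_c$. The sum inequality holds with $\kappa_n=\sum_{c:(n,c)\in\mathcal E_x}\theta_{c|n}p_c(x)/p_n(x)$. Hence
$$\frac{a_{\rm root}(x)}{p(x)}\ge1-\sum_{(n,c)\in\mathcal E_x}F_{n,c}(x),$$
which is the estimate behind (1).

### B.2 Averaging Proposals

*Proof of Theorem 1.* Fix a sample $x$ and omit it from the notation. We construct a random routing $\rho$ that uses only surviving edges and has mean $r$. It is needed only in the analysis.

**Step 1: rerouting.** Consider a sum unit $n$ with $G_n>0$. Write $r_c=r_{c|n}$, and let $w^1,\dots,w^m$ be its draws. Define
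$$Y_j=\sum_cr_cw^j_c,\qquad e_j=\frac1{m-1}\sum_{i\ne j}(Y_i-1),\qquad u_j=1-\frac{e_j}{Y_j},\qquad \rho_{c|n}=\frac1m\sum_ju_jr_cw_c^j.$$
We have $|e_j/Y_j|\le\eta/(1-\eta)\le1$, so $u_j\ge0$. Since $\sum_je_j=\sum_j(Y_j-1)$,
$$\sum_c\rho_{c|n}=\frac1m\sum_j(Y_j-e_j)=1.$$
Thus $\rho_{\cdot|n}$ is a probability vector, and it vanishes wherever $r_c\bar w_c=0$.

The variable $e_j$ has mean zero and is independent of $w^j$. Therefore $\mathbb E[u_j\mid w^j]=1$, and
$$\mathbb E\rho_{c|n}=r_c.\tag{4}$$

Let $H$ be the flow of $\rho$. It vanishes wherever $G$ does. The value $H_n$ depends only on the draws at proper ancestors of $n$, so it is independent of the draws at $n$. By (4) and induction from the root,
$$\mathbb EH_n=G_n\quad\text{for every unit }n.\tag{5}$$

**Step 2: the local cost.** The log-sum inequality, applied for each $c$, gives
$$\sum_c\rho_{c|n}\log\frac{\rho_{c|n}}{r_c\bar w_c}\le\frac1m\sum_jY_ju_j\log u_j.$$
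For $|t|\le1$,
$$(1-t)\log(1-t)=-t+\sum_{i\ge2}\frac{t^i}{i(i-1)}\le-t+\frac{t^2}2(1+|t|).$$
Take $t=e_j/Y_j$, and use $1+|t|\le1/(1-\eta)$ and $Y_j\ge1-\eta$. This yields
$$\sum_c\rho_{c|n}\log\frac{\rho_{c|n}}{r_c\bar w_c}\le\frac1m\sum_j\Big(-e_j+\frac{e_j^2}{2(1-\eta)^2}\Big).\tag{6}$$

Let $Z_n=\sum_c\theta_{c|n}\bar w_c$ be the normalizer of the new parameters. It is positive because $\sum_cr_c\bar w_c\ge1/2$, and $\mathbb EZ_n\le1$. Let $\kappa_n$ be $Z_n-1$ plus the right side of (6). Since $\mathbb Ee_j^2=v_n/(m-1)$,
$$\mathbb E\kappa_n\le\frac{v_n}{2(m-1)(1-\eta)^2}.\tag{7}$$

**Step 3: summation.** Let $p'_n$ be the value of $n$ under the new parameters, before unreachable units are removed. Every unit with $G_n>0$ has $a_n>0$. It also has $p'_n>0$, by induction from the inputs, because each such sum unit has a child with $r_c\bar w_c>0$.

For these units put $\ell_n=\log(a_n/p'_n)$. This quantity is zero at inputs and additive at products. At a sum unit,
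$$\frac{p'_n}{a_n}\ge\frac1{Z_n}\sum_{c:\,\rho_{c|n}>0}\rho_{c|n}\cdot\frac{r_c\bar w_c}{\rho_{c|n}}\,e^{-\ell_c}.$$
Jensen's inequality, (6) and $\log Z_n\le Z_n-1$ give $\ell_n\le\kappa_n+\sum_c\rho_{c|n}\ell_c$.

By Lemma 1, $\ell_{\rm root}\le\sum_nH_n\kappa_n$. The variable $\kappa_n$ depends only on the draws at $n$, so it is independent of $H_n$. By (5) and (7),
$$\mathbb E\log\frac{a_{\rm root}(x)}{p'(x)}\le\frac{\sum_nG_n(x)v_n(x)}{2(m-1)(1-\eta)^2}.$$
Add $\log(p(x)/a_{\rm root}(x))$ and average over $\mathcal D$. ∎

**One draw does not suffice.** Take a single sample and a chain of sum units $n_1,\dots,n_T$, each with two children. One child of $n_t$ is the product of an input unit and $n_{t+1}$; the other is fully factorized. The last unit $n_{T+1}$ is a product of $4^T$ univariate two-component mixtures. All parameters are $1/2$. Choose the input densities so that every sum unit has responsibilities $(1/4,3/4)$, with $1/4$ on the edges that continue the chain.

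Let each proposal be $(2,0)$ or $(0,2)$ with equal probability. This is a $\frac12$-proposal with $v_n=1/4$, so $\sum_nF_nv_n\le(4/3+1)/4<1$. With one draw, the drop is the sum of $-\log Y$ over the reachable sum units, where each $Y$ is uniform on $\{1/2,3/2\}$. The expected number of reachable sum units is at least $2^{-T}4^T$. The expected drop is therefore at least $2^{T-1}\log(4/3)$.

### B.3 Pruning without Reweighting

*Proof of Theorem 2.* If $g_n=1$, use the proposal $w=\mathbf 1$. Otherwise write $g=g_n$, and split the children of $n$ into $\lceil|\mathrm{ch}(n)|/g\rceil$ batches of size at most $g$. Map each batch into $\{1,\dots,g\}$ by an independent, uniformly random injection. This partitions the children into groups $S_1,\dots,S_g$, each of size at most $\lceil|\mathrm{ch}(n)|/g\rceil$.

For $x\in\mathcal D_n$, put $Y_i(x)=g\sum_{c\in S_i}r_{c|n}(x)$. This is a sum of independent variables, one per batch, with values in $[0,b]$ for $b=1/(12\log 8Ng)$. Its mean is $1$ and its variance is at most $g\sum_cr_{c|n}(x)^2$. The multiplicative Chernoff bound gives
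$$\Pr\big[|Y_i(x)-1|>1/2\big]\le2e^{-1/(12b)}=\frac1{4Ng}.$$
So with probability at least $3/4$, all the $Y_i(x)$ lie in $[1/2,3/2]$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{x\in\mathcal D_n}F_n(x)\,\frac1g\sum_i(Y_i(x)-1)^2\le2g\sum_{x\in\mathcal D_n}\sum_c\frac{F_{n,c}(x)^2}{F_n(x)}.\tag{8}$$

Fix a partition with both properties. Let $w$ be $g$ times the indicator of a uniformly random group. This is a $\frac12$-proposal, and $\sum_xF_n(x)v_n(x)$ is the left side of (8).

Apply Theorem 1 with $m=2$ and $\eta=1/2$, for which its coefficient is $2$. The two groups drawn at a unit are either equal or disjoint. In both cases $\bar w$ is constant on its support, so the result is a plain pruning of the required size. Some outcome has drop at most the expected drop. ∎

### B.4 Rounding One Sum Unit

The next lemma is a form of a result of Bansal and Garg [2]; see also [1, Theorem 2.5]. We write $\mathrm{diag}(U)$ for the diagonal part of a matrix $U$.

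**Lemma 2 (Sub-isotropic directions).** *Let $\beta\ge1$, and let $W\subseteq\mathbb R^J$ be a subspace with $\dim W\ge J/\beta>0$. There is a nonzero $U\succeq0$ with range in $W$ and $U\preceq\beta\,\mathrm{diag}(U)$.*

*Proof.* Suppose not. Then the compact convex set
$$\{\beta\,\mathrm{diag}(U)-U:\ U\succeq0,\ \mathrm{tr}\,U=1,\ \mathrm{range}\,U\subseteq W\}$$
is disjoint from the positive semidefinite cone. By separation, some $S\succeq0$ has negative inner product with every member of the set. By compactness, this remains true after adding a small multiple of the identity, so we may assume $S\succ0$.

Taking $U=zz^\top$ gives $z^\top Sz>\beta z^\top\mathrm{diag}(S)z$ for all nonzero $z\in W$. Hence the positive definite matrix $\mathrm{diag}(S)^{-1/2}S\,\mathrm{diag}(S)^{-1/2}$ has at least $\dim W$ eigenvalues above $\beta$. Its trace is $J\le\beta\dim W$, a contradiction. ∎

**Lemma 3 (Sparse proposals).** *Let $m\ge2$, $\beta=m/(m-1)$ and $L>0$. Let $\{r(x)\}$ be at most $N$ probability vectors in $\mathbb R^M$, and let $V\subseteq\mathbb R^M$ be a subspace of dimension at most $k$. Suppose $\pi\in(0,1]^M$ satisfies $\pi_c\ge\min\{1,Lr_c(x)\}$ for all $c,x$. Then there is a random $w\ge0$ with $\mathbb Ew=\mathbf 1$ and*
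$$\mathrm{Var}(b\cdot w)\le\beta\sum_cb_c^2(1/\pi_c-1)\qquad\text{for all }b\in\mathbb R^M,\tag{9}$$
*such that almost surely $w-\mathbf 1\perp V$, $|r(x)\cdot w-1|\le1/m$ for all $x$, and*
$$|\mathrm{supp}\,w|\le\sum_c\pi_c+m\big(k+2+2Ne^{-L/(32m^2)}\big).\tag{10}$$

*Proof.* We run a martingale $y$, starting from $\pi$, inside the polytope
$$P=\{y\in[0,1]^M:\ |r(x)\cdot(y/\pi)-1|\le1/m\text{ for all }x\},$$
and output $w=y/\pi$ when it stops. A coordinate is *alive* if $0<y_c<1$. A sample is *tight* if its constraint holds with equality. Only alive coordinates will move, and tight samples will stay tight.

**Step 1: a potential.** For each $x$ and each sign, define a vector $g$ by $g_c=\pm Lr_c(x)/\pi_c$ if $\pi_c<1$, and $g_c=0$ otherwise. Then $|g_c|\le1$ and $\sum_cg_c^2\pi_c\le L$. Coordinates with $\pi_c=1$ never move, so
$$g\cdot(y-\pi)=\pm L\big(r(x)\cdot(y/\pi)-1\big).$$
With $t=1/(16m)$, put
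$$\Psi_g(y)=t\,g\cdot(y-\pi)+8t^2\sum_cg_c^2y_c(1-y_c),\qquad\Phi(y)=\sum_ge^{\Psi_g(y)},$$
where the last sum has one term for each sample and sign.

Initially $\Phi\le2Ne^{L/(32m^2)}$. Each tight sample contributes at least $e^{tL/m}=e^{L/(16m^2)}$. So as long as $\Phi$ does not increase, the number $f$ of tight samples satisfies
$$f\le2Ne^{-L/(32m^2)}.\tag{11}$$

For a step $\delta$ with $\|\delta\|_1\le1$, we have $\Psi_g(y+\delta)-\Psi_g(y)=X-R$, where
$$X=\tilde g\cdot\delta,\qquad\tilde g_c=tg_c+8t^2g_c^2(1-2y_c),\qquad R=8t^2\sum_cg_c^2\delta_c^2.$$
Since $t\le1/32$, we have $|\tilde g_c|\le\frac54t|g_c|$, $|X|\le5/128$ and $R\le1/128$. Using $e^R\ge1+R$,
$$e^{X-R}\le e^X-Re^{X-R}\le1+X+X^2-R/2.$$
Consequently,
$$\Phi(y+\delta)-\Phi(y)\le\nabla\Phi(y)\cdot\delta+\delta^\top Q\delta,\qquad Q=\sum_ge^{\Psi_g(y)}\big(\tilde g\tilde g^\top-4t^2\,\mathrm{diag}(gg^\top)\big).\tag{12}$$

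**Step 2: the directions.** Let $J$ be the number of alive coordinates. Stop if $J\le m(k+2+f)$. Otherwise, let $W$ be the space of vectors $\delta$ supported on the alive coordinates such that
$$\sum_c\delta_c=0,\qquad\nabla\Phi(y)\cdot\delta=0,\qquad\delta/\pi\perp V,\qquad r(x)\cdot(\delta/\pi)=0\ \text{ for all tight }x.$$
Then $\dim W\ge J-(k+2+f)>J/\beta$. Take $U$ from Lemma 2, extended by zero to the other coordinates. Since $\beta\le2$,
$$\tilde g^\top U\tilde g\le\tfrac{25}8t^2\sum_cg_c^2U_{cc},$$
and therefore $\mathrm{tr}(QU)\le0$.

Write $U=\Gamma\Gamma^\top$ with $\Gamma$ of full column rank. Every real symmetric matrix has an orthonormal basis in which its diagonal is constant. To see this, choose a unit vector whose Rayleigh quotient is the mean eigenvalue, and recurse on its orthogonal complement. Let $(o_i)$ be such a basis for $\Gamma^\top Q\Gamma$, and put $z_i=\Gamma o_i$. Then
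$$U=\sum_iz_iz_i^\top,\qquad0\ne z_i\in W,\qquad z_i^\top Qz_i\le0.$$

**Step 3: the move.** Let $\alpha_i^\pm$ be the largest $\alpha$ with $y\pm\alpha z_i\in P$ and $\|\alpha z_i\|_1\le1$. It is positive, because $z_i$ preserves every constraint of $P$ that currently holds with equality. Take the step $\delta=\pm\alpha_i^\pm z_i$ with probability proportional to
$$\frac1{\alpha_i^\pm(\alpha_i^++\alpha_i^-)}.$$
Conditionally on the past, $\delta$ has mean zero, and $\mathbb E\delta\delta^\top$ is a positive multiple of $U$. By (12), no possible step increases $\Phi$. Hence (11) holds throughout.

**Step 4: the output.** At most $M+N$ steps bring a coordinate to $0$ or $1$ or make a new sample tight. Every other step has $\|\delta\|_1=1$, and hence $\|\delta\|_2^2\ge1/M$. Martingale increments are orthogonal, so the sum of $\mathbb E\|\delta\|_2^2$ over all steps is at most $M$. The expected number of steps is thus at most $M^2+M+N$.

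The final $y$ has mean $\pi$, by bounded convergence. Since $U\preceq\beta\,\mathrm{diag}(U)$ at every step,
$$\mathrm{Var}(b\cdot y)=\sum_{\rm steps}\mathbb E(b\cdot\delta)^2\le\beta\sum_cb_c^2\sum_{\rm steps}\mathbb E\delta_c^2=\beta\sum_cb_c^2\,\mathrm{Var}(y_c)\le\beta\sum_cb_c^2\pi_c(1-\pi_c).$$
Replacing $b$ by $b/\pi$ gives (9).

The walk preserves $\sum_cy_c$, so at most $\sum_c\pi_c$ coordinates end at $1$. At most $m(k+2+f)$ end alive. With (11), this gives (10). The other two properties hold at every step. ∎

### B.5 Pruning with Reweighting

*Proof of Theorem 3.* Fix an active sum unit, omit its index, and use the notation of Algorithm 1. Lemma 3 applies and gives a $\frac1m$-proposal $w$.

**Size.** We have $\sum_c\pi_c\le K/m+Ls$ and $2Ne^{-L/(32m^2)}=s$. By (10), the $m$ draws together use at most
$$K+32m^3s\log(2N/s)+m^2(k+2+s)$$
edges. Since $1\le s\le N$ and $m\log2\ge1$, we have $m^2(2+s)\le3m^3s\log(2N/s)$. This proves (2).

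All surviving edges of active sum units have positive aggregate flow, and products pass their flow to every child. Inactive sum units are therefore unreachable and are deleted.

**Variance.** For $x\in\mathcal D_n$, put $\nu(x)=G_n(x)/G_n(\mathcal D)$ and $\xi(x)=r(x)/\sqrt q$. Then
$$B_n=\sum_x\nu(x)\,\xi(x)\xi(x)^\top.$$
Let $\xi^\perp(x)$ be the component of $\xi(x)$ orthogonal to $\varphi_1,\dots,\varphi_k$, so that $\sum_x\nu(x)\|\xi^\perp(x)\|_2^2=\tau(k)$.

The vector $r(x)-\sqrt q\,\xi^\perp(x)$ lies in $V$, so its inner product with $w$ is constant. Also $q_c(1/\pi_c-1)\le m/K$, because either $\pi_c=1$ or $\pi_c\ge Kq_c/m$. By (9),
$$v_n(x)=\mathrm{Var}\big((\sqrt q\,\xi^\perp(x))\cdot w\big)\le\frac{\beta m}K\|\xi^\perp(x)\|_2^2.$$
Summing over samples gives
$$\sum_{x\in\mathcal D_n}G_n(x)v_n(x)\le\frac{\beta m}K\,G_n(\mathcal D)\,\tau(k).$$

**Drop.** For $\eta=1/m$, the coefficient in Theorem 1 is $\beta^2/(2(m-1))$. Its product with $\beta m$ is $\beta^4/2$, so (3) holds in expectation. Since (2) holds almost surely, some outcome satisfies both. ∎

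### B.6 Lower Bounds

Parts (a) and (b) of Theorem 4 share a construction. Take integers $M_1,\dots,M_I\ge2$ and reals $0<\gamma_i\le\gamma\le1$. Put
$$N_0=\sum_iM_i,\qquad J=\prod_iM_i,\qquad\mu_i=\frac{\gamma_i^2}{N_0M_i}.$$
A single variable takes the $N_0$ values $(i,a)$ with $a\in[M_i]$, and the dataset contains each value once. A sum unit with uniform parameters has one input child for each $c\in\prod_i[M_i]$, with distribution
$$p_c(i,a)=\frac1{N_0}\Big(1+\gamma_i\big(\mathbf 1[c_i=a]-1/M_i\big)\Big).$$
The mixture is the uniform distribution.

**Lemma 4 (A hard sum unit).** *This unit has $s\le2$. Its nonzero flow eigenvalues are $1$ and each $\mu_i$ with multiplicity $M_i-1$. Every $K$-pruning has*
$$\Delta\mathcal{LL}\ge\frac1{2(1+\gamma)K}\sum_i\mu_i\max\{M_i-K,0\}.$$

*Proof.* The responsibilities are $r_c(x)=N_0p_c(x)/J\le2/J$, so $s\le2$. Each has average $1/J$ over the dataset. Direct calculation gives
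$$B(c,c')=\frac1J\Big(1+\sum_i\frac{\gamma_i^2}{N_0}\big(\mathbf 1[c_i=c_i']-1/M_i\big)\Big).$$
Constant vectors have eigenvalue $1$, and mean-zero functions of $c_i$ have eigenvalue $\mu_i$. Together they span the range of $B$.

Given the parameters of a $K$-pruning, let $\omega_i$ be their marginal on coordinate $i$. It has at most $K$ nonzero entries, so
$$\sum_a\big(\omega_i(a)-1/M_i\big)^2\ge\max\{1/K-1/M_i,\,0\}.$$
The likelihood ratio $p'/p$ at $(i,a)$ is $1+z$, where $z=\gamma_i(\omega_i(a)-1/M_i)\in[-1/2,\gamma]$. The average of $z$ over the dataset is zero, and
$$z-\log(1+z)=\int_0^z\frac{u}{1+u}\,du\ge\frac{z^2}{2(1+\gamma)}.$$
Averaging this inequality proves the claim. ∎

*Proof of Theorem 4(a).* Take $M_i=2^i$, $\gamma=1$ and $\gamma_i^2=\mu_iN_0M_i\le1$. The eigenvalue $1$ and the blocks with $M_i<2K$ account for at most $4K$ eigenvalues. Hence $\tau(4K)\le\sum_{i:M_i\ge2K}\mu_iM_i$. For these remaining blocks, $M_i-K\ge M_i/2$. Lemma 4 gives the result. ∎

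*Proof of Theorem 4(b).* Let $M$ tend to infinity through the primes. Use the unit of Lemma 4 with $I=1$, $M_1=M$ and $\gamma_1=\gamma=\delta$, so that $\mu=\delta^2/M^2$. Put $K=\lceil\sqrt M\rceil$ and $d=M^4$.

Index $d$ variables by $t\in\mathbb F_M^4$. The root is a uniform mixture of $h$ product units. Each product has its own copy of the hard unit on each variable. The dataset has $N=M^5$ samples, one for each $(a,b)\in\mathbb F_M^4\times\mathbb F_M$, given by $x_t=a\cdot t+b$. Under the empirical distribution, the coordinates are uniform and pairwise independent.

The root has sensitivity $1$ and $\tau(1)=0$. Each of the other $hd$ sum units has flow $1/h$, sensitivity at most $2$, and $\tau(1)=\mu(M-1)$. Thus
$$\sum_n\frac{F_n(\mathcal D)}N\cdot\frac{\tau_n(1)}K=\frac{d\mu(M-1)}K\sim\delta^2M^{5/2}.\tag{13}$$

Fix a $K$-pruning. Let $S_j(x)$ be the logarithm of the ratio of the $j$-th pruned product to the uniform distribution $p$. It is a sum of $d$ pairwise independent terms in $[-\log2,\log2]$, so its empirical variance is at most $d$. By Lemma 4, its empirical mean is at most $-d\mu(M-K)/(2(1+\delta)K)$.

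Whatever the root parameters are, $\log(p'/p)\le\max_jS_j$. Also,
$$\mathbb E\max_jS_j\le\max_j\mathbb ES_j+\Big(\sum_j\mathrm{Var}\,S_j\Big)^{1/2}.$$
It follows that
$$\Delta\mathcal{LL}\ge\frac{d\mu(M-K)}{2(1+\delta)K}-\sqrt h\,M^2.$$
The ratio of the right side to (13) tends to $1/(2(1+\delta))$, which exceeds $1/2-\delta$. So the claim holds for all large primes $M$. ∎

*Proof of Theorem 4(c).* A single variable takes the values $(i,z)$ with $i\in[b]$ and $z\in\mathbb F_2^t\setminus\{0\}$, and the dataset contains each value once. For each $i$ and each nonzero $c\in\mathbb F_2^t$, there is a child that is uniform on $\{(i,z):c\cdot z=1\}$. The parameters are uniform.

Every nonzero responsibility equals $2^{1-t}$. Hence $s=b(2^t-1)2^{1-t}\in[b,2b)$ and $2N/s=2^t$. If $K<st/2$, then $K<bt$, so some $i$ retains fewer than $t$ children. Some nonzero $z$ is orthogonal to all of them, and the sample $(i,z)$ receives probability zero. ∎

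*Proof of Theorem 4(d).* Take a product of $d$ sum units, one per binary variable. Each has one child concentrated on $0$, with parameter $1/2$, and $M$ children concentrated on $1$, each with parameter $1/(2M)$. The dataset is $\{0^d,1^d\}$.

Deleting an edge with parameter $1/2$ that leads to the value $0$ gives infinite drop. Deleting a fraction $t_i$ of the other edges at unit $i$ and renormalizing costs
$$-\frac12\log\Big(1-\frac{t_i^2}{(2-t_i)^2}\Big)\ge\frac{t_i^2}8.$$
If at least half of all edges are deleted in this way, the $t_i$ average at least $1/2$. By convexity, the drop is at least $d/32$.

On the other hand, $N=2$ implies $s_n\le2$ and $\tau_n(2)=0$. Theorem 3 with $m=k_n=2$ and $K_n=1$ therefore leaves $O(d)$ edges and gives $\Delta\mathcal{LL}\le0$. ∎
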